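# Learning convex polyhedra with margin: $t\log t$ halfspaces are necessary

Claude

*Autonomous unpublished manuscript*

**Abstract.** Gottlieb, Kaufman, Kontorovich and Nivasch showed that an intersection of $t$ halfspaces with constant margin can be learned in polynomial time by an intersection of about $t\log t$ halfspaces. We prove that the logarithm cannot be removed. For every sufficiently small fixed margin $\gamma$, the least number of halfspaces in a consistent polyhedron that a polynomial-time algorithm can guarantee is $\Theta(\gamma^{-2}t\log t)$, unless $\mathrm{NP}=\mathrm{RP}$. The implied constants are absolute, and the lower bound holds even if the output need not have any margin.

The main step shows that set cover keeps its logarithmic hardness on set systems whose incidences can be realized with constant margin.

## 1 Introduction

Finding an intersection of halfspaces that separates labelled points is a basic task in geometric learning. It is NP-hard already for two halfspaces (Megiddo, 1988), and remains hard when the learner may use more halfspaces than the target (Alekhnovich et al., 2008; Khot and Saket, 2011).

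A margin changes the picture. Suppose that $n$ points in the unit ball are separated by $t$ halfspaces with margin $\gamma$. Arriaga and Vempala (2006) learn such data properly, in time exponential in $t/\gamma^2$. Klivans and Servedio (2008) avoid the exponential dependence on $t$, but their hypothesis is not a polyhedron. Gottlieb, Kaufman, Kontorovich and Nivasch (2018), henceforth GKKN, take an intermediate route, which they call *quasi-proper* learning. For fixed $\gamma$, their greedy algorithm finds a consistent intersection of $O(t\log n)$ halfspaces in polynomial time. Since $n$ can be taken polynomial in $t$, this is about $t\log t$ halfspaces.

Is the logarithm necessary? The hardness theorem of GKKN does not say. Its instances have $p$ negative points and margin $1/(4\sqrt{p/t})$, and $p$ halfspaces always suffice for them, so the ratio it exhibits is $O(\gamma^{-2})$. To our knowledge, no earlier result excludes finding $O_\gamma(t)$ halfspaces in polynomial time.

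**Our results.** We determine the best ratio up to an absolute constant. For every fixed $\gamma\le10^{-6}$, it is NP-hard under randomized reductions to distinguish samples separated by $t$ halfspaces with margin $\gamma$ from samples that require
$$\Omega\big(t\cdot\max\{\gamma^{-2}\log t,\ \log n\}\big)$$
halfspaces of any margin (Theorem 3.1). In particular, the $O(t\log n)$ guarantee of GKKN is optimal. Conversely, $O(\gamma^{-2}t\log(t/\gamma))$ halfspaces can be found in polynomial time, however large $n$ is (Theorem 3.4). The same bounds hold for quasi-proper PAC learning (Theorem 3.6). We have not optimized the constants.

The lower bound is the main contribution. The obstacle is that a set system $\mathcal F$ with constant margin has only $|\mathcal F|^{O(1)}$ distinguishable elements, whereas the usual set cover gadgets have far more elements than sets. We therefore break each set of such a gadget into many lines, in a plane built from an algebraic geometry code. A cover may now mix lines from many different sets. A dense model argument shows that such mixtures can still be decoded.

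**Related work.** Our reduction follows the partition systems of Lund and Yannakakis (1994) and their multi-prover form (Bellare et al., 1993). The dense model principle is due to Green and Tao (2008), and we adapt its minimax proof from Reingold et al. (2008) and Gowers (2010). Goh and Hatami showed that point-line incidence over suitable algebraic integers has constant randomized communication cost; see Adibelli and Tomon (2026, Section 6). Our plane is a function field analogue of their idea. Placing positive points at averages of negative ones follows the reduction of GKKN.

Logarithmic lower bounds are known for other restricted covering problems. These include hardness for sets with pairwise intersections of size at most one, under a quasi-polynomial assumption (Kumar, Arya and Ramesh, 2000), and $\varepsilon$-net bounds for halfspaces in $\mathbb R^4$ (Pach and Tardos, 2013) and for lines in the plane (Hoshen and Samotij, 2026). Elbassioni, Gajjala and Ray (2026) prove inapproximability for hitting halfspaces in $\mathbb R^6$. These results do not supply a margin. Indeed, in fixed dimension a constant margin implies that a bounded number of halfspaces suffices.

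Patel and Vempala (2026) give a nearly optimal learning algorithm for margins that are inverse polynomial in the dimension. Their bounds concern running time rather than the size of the polyhedron.

## 2 Preliminaries

**Notation.** Norms are Euclidean, logarithms are binary, and $[k]=\{1,\dots,k\}$. A *sample* $S=S^+\cup S^-$ is a set of $n$ labelled rational points in the unit ball of $\mathbb R^d$.

**Polyhedra and margins.** A *$t$-polyhedron* is an intersection of at most $t$ halfspaces $\{h_i\le0\}$, where $h_i(x)=w_i\cdot x+b_i$ and $\|w_i\|\le1$. It is *consistent* with $S$ if it contains $S^+$ and avoids $S^-$. It is consistent and *$\gamma$-fat* if $\max_ih_i\le-\gamma$ on $S^+$ and $\max_ih_i\ge\gamma$ on $S^-$.

**Covering problems.** We write $\operatorname{cov}(\mathcal F)$ for the least number of members of $\mathcal F$ that cover its ground set, and $\operatorname{vc}(H)$ for the least size of a vertex cover of a hypergraph $H$.

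A *label cover* instance is a bipartite multigraph $(V_1,V_2,E)$ without isolated vertices, with a map $p_e:[D]\to[D]$ for each edge. A labelling $\sigma$ satisfies $e=(u,v)$ if $p_e(\sigma(u))=\sigma(v)$. The *value* is the largest fraction of edges satisfied by one labelling.

**Theorem 2.1** (Dinur and Steurer, 2014). *There is a polynomial-time reduction from 3CNF formulas of length $N$ to label cover instances with $|E|,D\le N^{O(1)}$. The value is $1$ if the formula is satisfiable, and at most $(\log N)^{-3}$ otherwise.*

The next statement is a weak form of the factor $r-1-\varepsilon$ hardness of hypergraph vertex cover.

**Theorem 2.2** (Dinur, Guruswami, Khot and Regev, 2005). *For each fixed $r\ge3$ there is a polynomial-time reduction from 3CNF formulas to an $r$-uniform hypergraph $H$ on a vertex set $V$ and an integer $1\le k_1\le|V|$. If the formula is satisfiable then $\operatorname{vc}(H)\le k_1$, and otherwise $\operatorname{vc}(H)\ge rk_1/2$.*

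**Colored planes.** A *colored plane* is a finite set $\Omega$ of points with partitions $\mathcal L_1,\dots,\mathcal L_m$, each into $\tau$ parts of equal size. The parts of $\mathcal L_j$ are the *lines of direction $j$*. Every line is red or blue.

For a function $f$ on $\mathcal L_j$, we write $f(X)$ for its value on the line through the point $X$. Expectations over points are uniform, so $\mathbb E_Xf(X)=\tau^{-1}\sum_\lambda f(\lambda)$. A *$j$-test* is a function
$$T(X)=\prod_{i\ne j}T_i(X),\qquad T_i:\mathcal L_i\to[0,1].$$
The following lemma is proved in Section 4.

**Lemma 2.3.** *Let $m$ be a sufficiently large power of two, and let $\eta=m^{-1/3}$. In randomized time $m^{O(1)}$ one can construct a colored plane with $m$ directions and $\tau\ge m$ that satisfies (P1) and (P2), and with probability at least $0.99$ also (P3).*

* **(P1)** *Two distinct points lie on at most one common line.*
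* **(P2)** *The construction provides rational vectors $\psi(X)$ and $w_\lambda$, with $\|\psi(X)\|\le1$ and $\|w_\lambda\|\le32$, such that $w_\lambda\cdot\psi(X)=1$ if $X\in\lambda$, and $0\le w_\lambda\cdot\psi(X)\le\frac12$ otherwise.*
* **(P3)** *Let $K$ be either color class of some $\mathcal L_j$, and let $\Phi:[0,\infty)\to[0,1]$ be continuous and convex. For every $\omega:\mathcal L_j\to[0,\infty)$ there is $\bar\omega:\mathcal L_j\to[0,\max\omega]$ with $\sum\bar\omega\le3\sum\omega$ such that every $j$-test $T$ satisfies*
$$\mathbb E\big[T\cdot\tfrac12\Phi(\bar\omega)\big]\le\mathbb E\big[T\cdot\mathbf 1_K\,\Phi(\omega)\big]+\eta.$$

We call $\bar\omega$ a *model* of $\omega$ on $K$. Informally, (P3) lets us replace the color of a line by a fresh coin toss. It is important that one model works for all tests.

We use (P3) as follows. Suppose that for each $j\in[D]$, the function $f_j:\mathcal L_j\to[0,1]$ is a sum of at most two terms $\mathbf 1_K\Phi(\omega)$. Let $\tilde f_j$ be the sum of the corresponding terms $\frac12\Phi(\bar\omega)$, which also lies in $[0,1]$. Then
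$$\mathbb E\prod_{j\in[D]}\tilde f_j\ \le\ \mathbb E\prod_{j\in[D]}f_j+2D\eta.\tag{1}$$
To see this, replace the factors one at a time. At step $j$, the other factors form a $j$-test.

## 3 Computing and learning polyhedra with few halfspaces

We first prove the lower bound, and then give an algorithm that matches it.

### 3.1 Hardness

**Theorem 3.1.** *There is an absolute constant $c>0$ with the following property. For every fixed $0<\gamma\le10^{-6}$, a randomized polynomial-time reduction maps a 3CNF formula $\varphi$ to a sample $S$ of size $n$ and an integer $t\ge|\varphi|$ such that:*

1. *If $\varphi$ is satisfiable, some $\gamma$-fat $t$-polyhedron is consistent with $S$.*
2. *Otherwise, with probability at least $0.99$, every polyhedron consistent with $S$ has more than $c\,t\max\{\gamma^{-2}\log t,\log n\}$ halfspaces.*

The proof uses two lemmas. The first gives the factor $\log t$ for set cover. The second turns sets into halfspaces and gains the factor $\gamma^{-2}$.

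Call a family $\mathcal F$ that covers a ground set $\mathcal U$ *tame* if it has the following properties.

* **(T1)** It comes with rational vectors $\Psi(x)$ for $x\in\mathcal U$ and $w_F$ for $F\in\mathcal F$, where $\|\Psi(x)\|\le1$ and $\|w_F\|\le64$. They satisfy $w_F\cdot\Psi(x)=1$ if $x\in F$, and $w_F\cdot\Psi(x)\le\frac34$ otherwise.
* **(T2)** Every nonempty $A\subseteq\mathcal U$ has a nonempty subset $A_0$ of size at most $8$ such that every member of $\mathcal F$ containing $A_0$ contains $A$.

**Lemma 3.2.** *A randomized polynomial-time reduction maps a formula of sufficiently large length $N$ to a tame family $\mathcal F$ and an integer $k_0$, with $N\le k_0\le N^{O(1)}$. If the formula is satisfiable then $\operatorname{cov}(\mathcal F)\le k_0$. Otherwise, $\operatorname{cov}(\mathcal F)>k_0\log N$ with probability at least $0.99$.*

*Proof.* Take the label cover instance of Theorem 2.1. Apply Lemma 2.3 with the least power of two $m\ge(16DN^{432})^3$, so that
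$$4D\eta\le\tfrac14N^{-432}.\tag{2}$$
Identify the labels with the first $D$ directions, and ignore the other directions.

*Construction.* Give each vertex $z$ exactly $\tau\deg(z)$ copies. The ground set consists of all tuples $(e,u',v',X,Y)$, where $e=(u,v)$ is an edge, $u'$ and $v'$ are copies of $u$ and $v$, and $X,Y\in\Omega$. There are three kinds of sets.

* For a copy $u'$ of a vertex of $V_1$ and a red line $\lambda$, the set $[u',\lambda]$ contains the tuples with this $u'$ and with $X\in\lambda$.
* For a copy $v'$ of a vertex of $V_2$ and a red line $\lambda$, the set $[v',\lambda]$ contains the tuples with this $v'$ and with $Y\in\lambda$.
* For an edge $e$, a label $j$, and blue lines $\lambda\in\mathcal L_j$ and $\lambda'\in\mathcal L_{p_e(j)}$, the set $[e,\lambda,\lambda']$ contains the tuples with this $e$ and with $X\in\lambda$, $Y\in\lambda'$.

Given a tuple and any label $j$, consider the line of direction $j$ through $X$ and the line of direction $p_e(j)$ through $Y$. Either one of them is red or both are blue, so they yield a set containing the tuple. Hence $\mathcal F$ covers the ground set. Put $k_0=3|E|\tau^2$.

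*Tameness.* Take mutually orthogonal copies of the space in (P2), one for each vertex copy and two for each edge. With subscripts naming these spaces, let
$$\Psi(e,u',v',X,Y)=\tfrac12\big(\psi_{u'}(X)+\psi_{v'}(Y)+\psi_{e,1}(X)+\psi_{e,2}(Y)\big).$$
Represent a set of the first two kinds by $2w_\lambda$ in the space of its vertex copy. Represent $[e,\lambda,\lambda']$ by $w_\lambda$ in the space $(e,1)$ plus $w_{\lambda'}$ in the space $(e,2)$. Then (P2) gives (T1).

For (T2), start with any tuple of $A$. For each of the five coordinates that is not constant on $A$, add a tuple that differs from the first one there. For each of the last two coordinates, if the two points so obtained lie on a line that misses that coordinate of some tuple of $A$, add such a tuple. We have chosen at most $1+5+2=8$ tuples. By (P1), a condition of the form "this coordinate has a given value" or "this point lies on a given line" holds throughout $A$ if it holds on the chosen tuples.

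*Completeness.* Let $\sigma$ satisfy all edges. For each copy of each vertex $z$, take its sets with lines of direction $\sigma(z)$. For each edge $(u,v)$, take its sets with $j=\sigma(u)$. These sets form a cover by the observation above. There are $2|E|\tau$ vertex copies, so the cover has size at most $2|E|\tau^2+|E|\tau^2=k_0$.

*Soundness.* Assume (P3), put $\ell=\log N$, and suppose that there is a cover of size at most $k_0\ell$. We will find a labelling that satisfies more than an $\ell^{-3}$ fraction of the edges.

For each vertex $z$, select a copy with the fewest sets in the cover. Let $Z_z$ be the red lines of these sets, and put $c_z=|Z_z|/\tau$. Let $c_e\tau^2$ be the number of sets of the edge $e$ in the cover. Counting the cover gives
$$\sum_{e=(u,v)}(c_u+c_v+c_e)\le3\ell|E|.$$
Hence at least half of the edges are *cheap*, meaning that $c_u+c_v+c_e\le6\ell$.

For each vertex $z$ and label $j$, fix a model $g_{z,j}:\mathcal L_j\to[0,1]$ of $\mathbf 1_{Z_z}$ on the red lines, with $\Phi(a)=\max\{1-a,0\}$. Define
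$$G_z(X)=\sum_jg_{z,j}(X),\qquad\Lambda_z(X)=\{j:g_{z,j}(X)>\tfrac12\}.$$
Then $\mathbb E\,G_z\le3c_z$ and $|\Lambda_z(X)|\le2G_z(X)$. The lists $\Lambda_z(X)$ do not depend on any edge.

Fix a cheap edge $e=(u,v)$, write $p=p_e$, and put $J(X)=p(\Lambda_u(X))$. We show that $J(X)$ often meets $\Lambda_v(Y)$ by applying (1) first in $X$ and then in $Y$.

*Step 1.* For $\lambda'\in\mathcal L_{p(j)}$, let $Z_{j,\lambda'}$ be the set of lines $\lambda\in\mathcal L_j$ for which $[e,\lambda,\lambda']$ is in the cover. Let $h_j(\cdot,\lambda'):\mathcal L_j\to[0,1]$ be a model of its indicator on the blue lines, with the same $\Phi$. If $\lambda'$ is red, then $Z_{j,\lambda'}$ is empty and $h_j(\cdot,\lambda')=0$. Write $h_j(X,Y)$ for the value on the lines through $X$ and $Y$. We have
$$\mathbb E_{X,Y}\sum_jh_j(X,Y)\le3c_e.\tag{3}$$

Suppose that $Y$ lies on no line of $Z_v$, and let $\lambda'_j$ be the line of direction $p(j)$ through $Y$. Every tuple formed from $e$, the two selected copies and $Y$ is covered. Hence the product over $j$ of the functions
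$$\mathbf 1_{\rm red}\,(1-\mathbf 1_{Z_u})+\mathbf 1_{\rm blue}\,(1-\mathbf 1_{Z_{j,\lambda'_j}})\quad\text{on }\mathcal L_j$$
vanishes at every $X$. By (1),
$$\mathbb E_X\prod_j\Big(1-\frac{g_{u,j}(X)+h_j(X,Y)}2\Big)\le2D\eta.\tag{4}$$

The integrand in (4) is nonnegative. Consider an $X$ for which all the lines through $Y$ with directions in $J(X)$ are red. For each $j$, either $j\in\Lambda_u(X)$ and $h_j(X,Y)=0$, or $g_{u,j}(X)\le\frac12$. In both cases $g_{u,j}+h_j\le\frac32$. Since
$$1-a/2\ge4^{-a}\qquad\text{for }0\le a\le\tfrac32,\tag{5}$$
the integrand is then at least $4^{-G_u(X)-\sum_jh_j(X,Y)}$.

For each $X$ and each label $i$, define two functions on $\mathcal L_i$:
$$\omega_{X,i}(\lambda')=\sum_{j\in p^{-1}(i)}h_j(X,\lambda'),\qquad
f_{X,i}=\mathbf 1_{\rm red}\,(1-\mathbf 1_{Z_v})+\mathbf 1_{\{i\notin J(X)\}}\,\mathbf 1_{\rm blue}\,4^{-\omega_{X,i}}.$$
The product $\prod_if_{X,i}(Y)$ vanishes unless $Y$ lies on no line of $Z_v$ and its lines with directions in $J(X)$ are red. In that case the product equals $4^{-\sum_jh_j(X,Y)}$, because $\omega_{X,i}$ vanishes on red lines. Averaging (4) over $Y$ therefore gives
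$$\mathbb E_X\Big[4^{-G_u(X)}\ \mathbb E_Y\prod_if_{X,i}(Y)\Big]\le2D\eta.\tag{6}$$

*Step 2.* Let $\bar\omega_{X,i}$ be a model of $\omega_{X,i}$ on the blue lines, now with $\Phi(a)=4^{-a}$. Applying (1) to the inner expectation of (6), for each $X$, yields
$$\mathbb E_{X,Y}\Big[4^{-G_u(X)}\prod_i\frac{1-g_{v,i}(Y)+\mathbf 1_{\{i\notin J(X)\}}\,4^{-\bar\omega_{X,i}(Y)}}2\Big]\le4D\eta.\tag{7}$$
For $i\notin J(X)$, the $i$th factor is at least $(1-g_{v,i}/2)\,4^{-\bar\omega_{X,i}}$, and so at least $4^{-g_{v,i}-\bar\omega_{X,i}}$ by (5). For $i\in J(X)\setminus\Lambda_v(Y)$, it is at least $\frac14$. Recall that $|J(X)|\le2G_u(X)$. Thus, whenever $J(X)\cap\Lambda_v(Y)=\emptyset$, the integrand in (7) is at least $4^{-W}$, where
$$W=3G_u(X)+G_v(Y)+\sum_i\bar\omega_{X,i}(Y).$$
By (3) and (P3), $\mathbb E\,W\le9c_u+3c_v+9c_e\le54\ell$. So $W\le216\ell$ with probability at least $\frac34$. On the other hand, (7) and (2) give
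$$\Pr\big[J(X)\cap\Lambda_v(Y)=\emptyset\text{ and }W\le216\ell\big]\le4D\eta\cdot4^{216\ell}\le\tfrac14.$$
Hence, with probability at least $\frac12$, the set $p(\Lambda_u(X))$ meets $\Lambda_v(Y)$ and both lists have size at most $2W\le432\ell$.

Finally, choose one random pair $(X,Y)$ for the whole instance. Independently label each $u\in V_1$ by a random member of $\Lambda_u(X)$ and each $v\in V_2$ by a random member of $\Lambda_v(Y)$, using any label if the list is empty. Each cheap edge is satisfied with probability at least $\frac12(432\ell)^{-2}$. The value is therefore at least $\frac14(432\ell)^{-2}$, which exceeds $\ell^{-3}$ for large $N$. So the formula is satisfiable. ∎

A separating polyhedron need not use the vectors $w_F$. The next lemma adds positive points that make an arbitrary halfspace no more useful than two sets.

**Lemma 3.3.** *Let $\mathcal F$ be a tame family on $\mathcal U$, and let $H$ be an $r$-uniform hypergraph on $V$, where $r$ is a perfect square. Put $R=(256r)^2|\mathcal F||V|$ and $Q=R\operatorname{cov}(\mathcal F)\operatorname{vc}(H)$. There is a sample of size $(R|\mathcal U|)^{O(r)}$, computable in polynomial time for fixed $r$, such that:*

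1. *Some $(10^{-5}/\sqrt r)$-fat $Q$-polyhedron is consistent with it.*
2. *Every consistent polyhedron has at least $Q/4$ halfspaces.*

*Proof.* Give each vertex of $H$ its own $R$ *blocks*. The blocks are mutually orthogonal copies of the space in (T1), and $\Psi_\beta$ denotes the copy of $\Psi$ in block $\beta$. The *safe* vectors of $\beta$ are:

* the zero vector;
* $\frac12\Psi_\beta(x)$, for each $x\in\mathcal U$;
* $\frac{64}{63}\cdot\frac1{|A_0|}\sum_{x\in A_0}\Psi_\beta(x)$, for each $A_0\subseteq\mathcal U$ with $1\le|A_0|\le8$ that is contained in no member of $\mathcal F$.

The positive points are all sums of safe vectors from $128r$ distinct blocks, one vector from each. The negative points are all sums $\sum_{v\in e}\Psi_{\beta_v}(x_v)$, where $e$ is a hyperedge, $\beta_v$ is a block of $v$, and $x_v\in\mathcal U$. All these points have norm at most $12\sqrt r$, and the sample is obtained by dividing them by $12\sqrt r$. We argue in the unscaled coordinates.

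For the first item, take a minimum vertex cover of $H$ and a minimum cover from $\mathcal F$. For each block of each chosen vertex, and each chosen set $F$, place $w_F$ in that block and use the halfspace $w_F\cdot z\le\frac{125}{126}$. Every negative point has value $1$ for one of these $Q$ vectors. By (T1), every positive point has value at most $\frac{64}{63}\cdot\frac{31}{32}=\frac{124}{126}$ for all of them. After scaling, the margin is at least $(126\cdot64\cdot12\sqrt r)^{-1}\ge10^{-5}/\sqrt r$.

For the second item, consider any halfspace $w\cdot z\le\theta$ containing the positive points. The origin is positive, so $\theta\ge0$. Let $\mu_\beta\ge0$ be the largest value of $w$ on a safe vector of $\beta$. Any $128r$ of the numbers $\mu_\beta$ sum to at most $\theta$. Call the $128r$ blocks with the largest $\mu_\beta$ *significant*, breaking ties arbitrarily. For every other block and every $x\in\mathcal U$,
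$$w\cdot\Psi_\beta(x)\le2\mu_\beta\le\frac\theta{64r}.\tag{8}$$

Let $A_\beta=\{x:w\cdot\Psi_\beta(x)>\frac{63}{64}\theta\}$. If $A_\beta$ is nonempty then $\mu_\beta>\theta/3$, so this happens for at most two blocks. Moreover, a nonempty $A_\beta$ is contained in a member of $\mathcal F$. Otherwise, the subset supplied by (T2) would give a safe vector of value greater than $\theta$. We say that the halfspace *buys* one such member in block $\beta$.

Now take a polyhedron with $q<Q/4$ halfspaces that contains the positive points. Its halfspaces buy at most $2q$ sets. Call a block *full* if the sets bought in it cover $\mathcal U$. The number of vertices with at least $R/2$ full blocks is at most
$$\frac{4q}{R\operatorname{cov}(\mathcal F)}<\operatorname{vc}(H),$$
so some hyperedge $e$ contains no such vertex.

For each $v\in e$, independently choose a uniformly random block $\beta_v$ of $v$ that is not full. For a fixed halfspace, two of the chosen blocks are significant with probability at most $(128r)^2(2/R)^2$. Since $q<R|\mathcal F||V|/4$, the choice of $R$ and a union bound give an outcome in which every halfspace has at most one significant block among the $\beta_v$.

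Choose $x_v$ outside all the sets bought in $\beta_v$, and consider the negative point $\sum_{v\in e}\Psi_{\beta_v}(x_v)$. For each halfspace, the significant block, if any, contributes at most $\frac{63}{64}\theta$. By (8), the other blocks together contribute at most $\frac1{64}\theta$. So this point lies in the polyhedron, which is therefore not consistent. ∎

**Proof of Theorem 3.1.** Let $r=\lfloor10^{-5}/\gamma\rfloor^2$, so that $r\ge100$, $r=\Theta(\gamma^{-2})$ and $10^{-5}/\sqrt r\ge\gamma$. Apply Theorem 2.2 to $\varphi$ to obtain $H$ and $k_1$. Next, pad $\varphi$ to a length $N\ge\max\{|\varphi|,|V|,r\}$ that is large enough for Lemma 3.2 and polynomial in $|\varphi|$. Apply that lemma to obtain $\mathcal F$ and $k_0$. Output the sample of Lemma 3.3 and $t=Rk_0k_1$.

If $\varphi$ is satisfiable then $Q\le t$, which gives the first item. Otherwise, with probability at least $0.99$, a consistent polyhedron needs at least
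$$Q/4>\tfrac18\,t\,r\log N$$
halfspaces. Because of the padding, $t\le N^{O(1)}$ and $n\le N^{O(r)}$, with constants independent of $\gamma$. So $r\log N=\Omega(\max\{\gamma^{-2}\log t,\log n\})$. ∎

In particular, an efficient algorithm that finds a consistent polyhedron of the size excluded in the second item would decide satisfiability: run it for its allotted time and check its output. This would give $\mathrm{NP}\subseteq\mathrm{BPP}$, which is equivalent to $\mathrm{NP}=\mathrm{RP}$.

### 3.2 Algorithms

The term $t\log n$ in Theorem 3.1 is matched by GKKN. To match the other term, we use the standard method of rounding a linear program with an $\varepsilon$-net (Brönnimann and Goodrich, 1995; Even, Rawitz and Shahar, 2005). The margin takes the place of the VC dimension.

**Theorem 3.4.** *Let $t\ge2$ and $0<\gamma\le1$. Given a sample that has a consistent $\gamma$-fat $t$-polyhedron, one can find a consistent $(\gamma/12)$-fat $O(\gamma^{-2}t\log(t/\gamma))$-polyhedron. The expected running time is $n^{O(1/\gamma^2)}$ times a polynomial in the input length.*

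We need the following form of the Perceptron bound.

**Lemma 3.5.** *Given $n$ points in the unit ball and $0<\gamma\le1$, one can list at most $(2n+1)^{8/\gamma^2}$ vectors $v$ of norm at most $1$ with the following property. For every $h(x)=w\cdot x+b$ with $\|w\|,|b|\le1$, some listed $v$ satisfies $\operatorname{sign}(h(x))\,v\cdot(x,1)\ge\gamma/6$ at all the given points with $|h(x)|\ge\gamma$.*

*Proof.* Start with $y=0$. While some given point with $|h(x)|\ge\gamma$ has $y\cdot z<1$, where $z=\operatorname{sign}(h(x))(x,1)$, add $z$ to $y$. After $k$ steps, $\|y\|^2\le4k$ and $y\cdot(w,b)\ge\gamma k$. So the process stops with $k\le8/\gamma^2$ and $\|y\|\le6/\gamma$. It suffices to list all vectors of norm at most $1$ that equal $\gamma/6$ times a sum of at most $8/\gamma^2$ vectors $\pm(x,1)$. ∎

**Proof of Theorem 3.4.** We may assume that both labels occur and that every target halfspace excludes a negative point, so that $|b_i|\le1$. Apply Lemma 3.5 to $S$, and keep the vectors with $v\cdot(x,1)\le-\gamma/6$ on $S^+$. By linear programming, find a distribution $\nu$ on them such that
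$$\nu\{v:v\cdot(x,1)\ge\gamma/6\}\ge1/t\qquad\text{for all }x\in S^-.$$
The uniform distribution on the representatives of the target halfspaces shows that this program is feasible.

Draw $v_1,\dots,v_k$ independently from $\nu$, where $k\ge8t$. Say that the draw *fails* if some negative $x$ has $v_i\cdot(x,1)\le0$ for all $i$. If it does not fail, the halfspaces $v_i\cdot(x,1)+\gamma/12\le0$ form a consistent $(\gamma/12)$-fat polyhedron.

To bound the probability of failure, draw a second sample $v'_1,\dots,v'_k$. Suppose that the first fails at $x$. By Chebyshev's inequality, with probability at least $\frac12$, at least $k/(2t)$ of the $v'_i$ have $v'_i\cdot(x,1)\ge\gamma/6$. The affine function $v\mapsto\frac12(v\cdot(x,1)-\gamma/12)$ is then at least $\gamma/24$ on these vectors and at most $-\gamma/24$ on all the $v_i$.

Apply Lemma 3.5 to the $2k$ sampled vectors with parameter $\gamma/24$. In the event just described, some listed affine function is negative on every $v_i$ and positive on at least $k/(2t)$ of the $v'_i$. Condition on the unordered pairs $\{v_i,v'_i\}$. These determine the list, and the pairs are ordered independently at random. So each listed function has this property with probability at most $2^{-k/(2t)}$. The probability of failure is thus at most
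$$2\,(4k+1)^{4608/\gamma^2}\,2^{-k/(2t)},$$
which is below $\frac12$ for a suitable $k=O(\gamma^{-2}t\log(t/\gamma))$. We repeat the draw until it succeeds. ∎

The two theorems settle the hypothesis size for quasi-proper learning. Here the examples come from an arbitrary distribution on the unit ball whose labelled support has a consistent $\gamma$-fat $t$-polyhedron.

**Theorem 3.6.** *Fix $0<\gamma\le10^{-6}$. For $t\ge1/\gamma$, $\gamma$-fat $t$-polyhedra can be PAC learned in time $\operatorname{poly}(t,d,1/\varepsilon,1/\delta)$ by polyhedra with $O(\gamma^{-2}t\log t)$ halfspaces. Unless $\mathrm{NP}=\mathrm{RP}$, no polynomial-time learner uses at most $c\gamma^{-2}t\log t$ halfspaces for all large $t$.*

*Proof.* The class of $k$-polyhedra has VC dimension $O(dk\log k)$, so consistency with a polynomial number of examples suffices for learning (Blumer et al., 1989). Theorem 3.4 then gives the upper bound. For the lower bound, run the learner on the uniform distribution over the sample of Theorem 3.1, with $\varepsilon=1/(2n)$ and $\delta=1/3$. A hypothesis with error at most $\varepsilon$ is consistent with the sample. ∎

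## 4 Points and lines with margin

It remains to prove Lemma 2.3. Let $\mathbb F$ be the field with $256$ elements, and let $*$ denote the coordinatewise product of words over $\mathbb F$. We use the following standard consequence of the theory of algebraic geometry codes.

**Theorem 4.1** (Garcia and Stichtenoth, 1996; Shum et al., 2001). *For every $s\ge1$, one can construct in time $\operatorname{poly}(s)$ linear codes $C\subseteq C'\subseteq\mathbb F^L$ such that $L=O(s)$, $\dim C=s$, $C*C\subseteq C'$, and every nonzero word of $C'$ has fewer than $L/2$ zero coordinates.*

To obtain these parameters, take the curves of the Garcia–Stichtenoth tower over $\mathbb F$. For each $k\ge1$ there is one of genus at most $16^k$, with $L=15\cdot16^k$ rational points besides a rational point $P_\infty$. Choose the least such $L\ge6s$ and put $a=L/4-1$. Let $C'$ consist of the evaluations at these $L$ points of the functions whose pole divisor is at most $2aP_\infty$. A nonzero such function has at most $2a<L/2$ zeros. By Riemann–Roch, the functions with pole divisor at most $aP_\infty$ give a subcode of dimension at least $L/4-L/15\ge s$, and we choose $C$ inside it. Shum et al. compute generator matrices of these codes in polynomial time.

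**The plane.** Let $s=6\log m$. After permuting coordinates, restriction to the first $s$ coordinates is a bijection from $C$ to $\mathbb F^s$. Greedily choose $m$ words in $\{0,1\}^s$ at pairwise distance at least $s/4$. This is possible because a Hamming ball of radius $s/4$ has at most $2^{0.82s}\le2^s/m$ elements. Extend these words to $a_1,\dots,a_m\in C$.

Put $\Omega=C\times C'$. The line of direction $j$ with *intercept* $b\in C'$ is
$$\{(x,y)\in\Omega:\ y+a_j*x=b\}.$$
Each direction partitions $\Omega$ into $\tau=|C'|$ lines of size $|C|$, and $m^{48}\le\tau\le m^{O(1)}$. Color all lines by independent fair coin tosses.

The key fact is that all the other directions together can describe only few subsets of the lines of one direction. We identify $\mathcal L_j$ with $C'$ through the intercepts.

**Lemma 4.2.** *For each $j$ there is a family $\mathcal B_j$ of at most $2^{\tau/m^{11}}$ functions $\mathcal L_j\to\{0,1\}$ such that, for every $j$-test $T$, the function $\lambda\mapsto\mathbb E[T(X)\mid X\in\lambda]$ lies in $\operatorname{conv}\mathcal B_j$.*

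*Proof.* For $b\in C'$, let $\xi(b)\in C$ be the word that agrees with $b$ on the first $s$ coordinates. For $i\ne j$, put
$$M_i(b)=b+(a_i+a_j)*\xi(b)\in C'.$$
The characteristic is two, so $M_i(b)$ vanishes at each of the first $s$ coordinates where $a_i$ and $a_j$ differ. These are at least $s/4$ linear conditions on $C'$, and they are independent because $C\subseteq C'$. Thus $M_i$ takes at most $\tau/256^{s/4}=\tau/m^{12}$ values.

Let $\mathcal B_j$ consist of the functions $b\mapsto\prod_{i\ne j}\mathbf 1_{\{M_i(b)\in B_i\}}$, where each $B_i$ is a subset of the image of $M_i$. This family has the stated size.

The points of the line with intercept $b$ are $(x,\,b+a_j*x)$, where $x=x_0+\xi(b)$ and $x_0$ ranges over $C$. The line of direction $i$ through such a point has intercept $M_i(b)+(a_i+a_j)*x_0$. So the average of $T$ over the line is
$$\mathbb E_{x_0\in C}\prod_{i\ne j}T_i\big(M_i(b)+(a_i+a_j)*x_0\big).$$
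Write each $T_i$ as a convex combination of indicator functions and expand the product. For each $x_0$, every resulting term belongs to $\mathcal B_j$. ∎

**Proof of Lemma 2.3.** *(P1).* Distinct lines of one direction are disjoint. If $(x,y)$ and $(x',y')$ share lines of directions $i\ne j$, then $(a_i+a_j)*(x+x')=0$. Two nonzero words of $C$ have a common nonzero coordinate, since each has fewer than $L/2$ zeros. Hence $x=x'$, and then $y=y'$.

*(P2).* Index the coordinates of a real vector space by $[L]\times\mathbb F\times\mathbb F$, and let $\rho=\lceil\sqrt L\rceil$. Let $\psi(x,y)$ be $1/\rho$ times the indicator of $\{(k,x_k,y_k):k\in[L]\}$. For the line $\lambda$ of direction $j$ and intercept $b$, let $w_\lambda$ be $\rho/L$ times the indicator of
$$\{(k,\alpha,\,b_k+a_{j,k}\alpha):k\in[L],\ \alpha\in\mathbb F\}.$$
Then $\|\psi(x,y)\|\le1$ and $\|w_\lambda\|=16\rho/\sqrt L\le32$. The product $w_\lambda\cdot\psi(x,y)$ is the fraction of zero coordinates of the word $y+a_j*x+b\in C'$. It equals $1$ on the line and is less than $\frac12$ off it.

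*(P3).* A *level set* in $\mathcal L_j$ is the preimage of a value under an average of $m$ members of $\mathcal B_j$, with repetitions allowed. By Lemma 4.2, each direction has at most $(m+1)2^{\tau/m^{10}}$ nonempty level sets. By Hoeffding's inequality, a fixed level set $A$ satisfies
$$\Big||A\cap K|-\tfrac12|A|\Big|\le\tau/m^2\tag{9}$$
for both color classes $K$, except with probability at most $2e^{-2\tau/m^4}$. For large $m$, a union bound shows that (9) holds for all level sets in all directions with probability at least $0.99$. Assume that it does.

Fix $j$, $K$, $\Phi$ and $\omega$. Let $\mathcal M$ be the compact convex set of functions $\bar\omega:\mathcal L_j\to[0,\max\omega]$ with $\sum\bar\omega\le3\sum\omega$. For $\bar\omega\in\mathcal M$ and $B\in\operatorname{conv}\mathcal B_j$, put
$$\Gamma(\bar\omega,B)=\frac1\tau\sum_{\lambda\in\mathcal L_j}B(\lambda)\Big(\mathbf 1_K(\lambda)\,\Phi(\omega(\lambda))-\tfrac12\Phi(\bar\omega(\lambda))\Big).$$
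By Lemma 4.2, it is enough to find one $\bar\omega$ with $\Gamma(\bar\omega,B)\ge-\eta$ for all $B$. The function $\Gamma$ is continuous, concave in $\bar\omega$ and linear in $B$. By the minimax theorem, we may therefore let $\bar\omega$ depend on $B$.

Given $B$, draw $m$ members of $\mathcal B_j$ independently from a distribution with mean $B$. At every line, their average has variance at most $1/m$. So some such average $B'$ satisfies $\frac1\tau\sum_\lambda|B(\lambda)-B'(\lambda)|\le m^{-1/2}$.

The at most $m+1$ level sets of $B'$ partition $\mathcal L_j$. Call such a set $A$ *large* if $|A|\ge6\tau/m^2$, in which case $|A\cap K|\ge|A|/3$ by (9). On a large $A$, let $\bar\omega$ be the mean of $\omega$ over $A\cap K$. Elsewhere, let $\bar\omega=0$. Then $\bar\omega\in\mathcal M$, and every level set $A$ of $B'$ satisfies
$$\sum_{A\cap K}\Phi(\omega)\ \ge\ \tfrac12\sum_A\Phi(\bar\omega)-3\tau/m^2.$$
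For large $A$, this follows from Jensen's inequality and (9). For the others, the right side is negative.

Since $B'$ is a constant in $[0,1]$ on each $A$, we get $\Gamma(\bar\omega,B')\ge-3(m+1)/m^2$. The bracket in the definition of $\Gamma$ lies in $[-1,1]$, so for large $m$,
$$\Gamma(\bar\omega,B)\ge-3(m+1)/m^2-m^{-1/2}\ge-\eta.\qquad∎$$

## 5 Conclusions and future directions

At every sufficiently small fixed margin, polynomial-time quasi-proper learning costs a factor $\Theta(\gamma^{-2}\log t)$ in the number of halfspaces, unless $\mathrm{NP}=\mathrm{RP}$. The coloring of the plane is the only random step of the reduction, so an explicit coloring would weaken the assumption to $\mathrm P\ne\mathrm{NP}$.

Our lower bound for learning uses an error $\varepsilon$ that is inverse polynomial in $t$. For larger $\varepsilon$, stopping the greedy algorithm early gives $O(t\log(1/\varepsilon))$ halfspaces. We do not know whether this is optimal throughout the range.
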